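# A Short Proof that Dynamic Programming Finds the k-Best Equivalence Classes of Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Chen and Tian (2014) that their algorithm *kBestEC* returns the $k$-best equivalence classes of Bayesian networks. The proof shows that the $k$-th best scores stored by the algorithm satisfy a Bellman inequality, from which the theorem follows by one subtraction. It needs neither the graphical characterization of Markov equivalence nor a separate optimality theorem for networks with a given sink. It covers every decomposable, score-equivalent scoring function, every $k$, and every way of breaking ties.

## Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG). When the DAG is learned from a small sample, many structures may fit about equally well, and averaging over them is safer than trusting one (Friedman and Koller 2003). This motivates algorithms that list the highest-scoring structures.

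A best DAG can be found by dynamic programming over sets of nodes, adding one sink at a time (Singh and Moore 2005; Silander and Myllymäki 2006). The method was extended to the $k$-best DAGs in (Tian, He, and Ram 2010). Since many of these DAGs describe the same model, Chen and Tian (2014) introduced *kBestEC*, which lists the $k$-best equivalence classes (ECs) instead. Later approaches include A* search over ECs (Chen, Choi, and Darwiche 2016), enumeration of all networks within a factor of optimal (Liao et al. 2019), and a two-pass method for the second-best class (Liu and Chen 2026). These are different algorithms, and the only correctness proof of *kBestEC* that we know is the original one.

That proof rests on the characterization of equivalence by skeletons and v-structures (Verma and Pearl 1990), and on a proposition proved in a supplement. It first shows, by a case distinction and an argument by contradiction, that the algorithm finds the $k$-best classes with a given sink. It then combines the sinks by induction.

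In this paper we prove the main theorem (Chen and Tian 2014, Theorem 3) directly from the definitions. We follow one number for each list, its $k$-th best score. An inequality between these numbers holds before any list is known to be optimal, and it is all that the induction needs.

Several ingredients are borrowed. Both directions of Proposition 1(a) below occur within Chen and Tian's proof, and Proposition 1(b) is their Proposition 1. We prove both parts here. Treating equivalence as equality of models (Chickering 2002), summing out a sink (Lauritzen 1996), and keeping $k$ solutions per subproblem (Eppstein 2014) are standard. The reason why $k$ parent sets suffice is from (Tian, He, and Ram 2010, footnote 1). Bellman inequalities come from shortest paths (Bellman 1958), and comparison with the $k$-th best score is familiar from top-$k$ queries (Fagin, Lotem, and Naor 2003). Our contribution is the simpler argument.

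## Preliminaries

Let $V$ be a finite set of variables. We use discrete notation, and call two of the values of each variable $0$ and $1$. For a DAG $G$ over $W\subseteq V$, let $Pa_v^G$ be the parent set of $v$. The *model* $M(G)$ is the set of distributions of the form

$$\prod\nolimits_{v\in W} q_v(x_v\mid x_{Pa_v^G}),$$

where the $q_v$ are arbitrary conditional distributions.

**Definition 1** [*Equivalence*]
*DAGs $G$ and $G'$ over the same nodes are equivalent, written $G\sim G'$, if $M(G)=M(G')$.*

This is the same as requiring $G$ and $G'$ to entail the same conditional independences, which is the wording of Chen and Tian. Equal models clearly entail the same independences. Conversely, by the chain rule, $M(G)$ is exactly the set of distributions in which each variable is independent of its other predecessors in a topological order, given its parents. So $M(G)$ is determined by the independences that $G$ entails.

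**Definition 2** [*Score*]
*Given real numbers $score_v(P)$ for $v\in V$ and $P\subseteq V\setminus\{v\}$, the score of a DAG $G$ over $W\subseteq V$ is $score(G)=\sum_{v\in W}score_v(Pa_v^G)$. Score equivalence holds if equivalent DAGs over $V$ have equal scores.*

We assume score equivalence throughout, and fix $k\ge1$.

**Definition 3** [*Threshold*]
*For a finite set $A$ of scored objects, $\tau(A)$ is the $k$-th largest score in $A$, counted with multiplicity, or $-\infty$ if $|A|<k$. A $k$-best subset of $A$ consists of $\min(k,|A|)$ members, none of which is outscored by an omitted member.*

Thus fewer than $k$ members of $A$ score above $\tau(A)$, where "above" is always strict. Every $k$-best subset contains them all and has the same threshold as $A$.

**Definition 4** [*$k$-best classes*]
*A set $L$ of at most $k$ pairwise nonequivalent DAGs over $W$ represents the $k$-best ECs over $W$ if every DAG over $W$ that scores above $\tau(L)$ is equivalent to a member of $L$.*

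If $|L|=k$, this says that no omitted class beats a listed one. If $|L|<k$, it says that no class is omitted.

## Proving that the k-best Equivalence Classes Are Found

The algorithm builds DAGs with a single operation.

**Definition 5** [*Adding a sink*]
*Given a node $s\notin U$, a DAG $H$ over $U$ and a set $P\subseteq U$, let $H\oplus P$ be the DAG obtained from $H$ by adding $s$ with parent set $P$ and no children.*

Note that $score(H\oplus P)=score(H)+score_s(P)$.

**Proposition 1**
*(a) For fixed $U$ and $s$, we have $H\oplus P\sim H'\oplus P'$ if and only if $H\sim H'$ and $P=P'$.*
*(b) Equivalent DAGs over any $W\subseteq V$ have equal scores.*

*Proof.* (a) By definition,

$$M(H\oplus P)=\{\,p(x_U)\,q(x_s\mid x_P) : p\in M(H),\ q\text{ arbitrary}\,\},$$

which gives the "if" part. Conversely, suppose $M(H\oplus P)=M(H'\oplus P')$. Summing out $x_s$ gives $M(H)=M(H')$. For $u\in P$, the common model contains the distribution in which the variables of $U$ are independent fair bits and $x_s=x_u$. Hence $u\in P'$, since otherwise $x_s$ would be independent of $x_u$. By symmetry, $P=P'$.

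(b) Add the nodes of $V\setminus W$ to both DAGs as isolated nodes. This preserves equivalence by (a), and adds the same constant to both scores. Now apply score equivalence. □

**Algorithm 1** restates *kBestEC*. Lines 5, 6 and 7–9 are lines 5, 10 and 11 of the original, with the empty set and the queue of size $k$ made explicit. Chen and Tian precompute $B$ and obtain $S$ by best-first search. Our proof applies however these two sets are computed and however ties are broken.

**Algorithm 1** *kBestEC* (Chen and Tian 2014)

```
 1: L_∅ ← {the DAG with no nodes}
 2: for all nonempty W ⊆ V, subsets before supersets, do
 3:     L_W ← ∅
 4:     for all s ∈ W, with U = W \ {s}, do
 5:         B ← a k-best subset of {Q : Q ⊆ U} under score_s
 6:         S ← a k-best subset of {F ⊕ Q : F ∈ L_U, Q ∈ B}
 7:         for all G ∈ S do
 8:             if score(G) > τ(L_W) and no member of L_W
                is equivalent to G then
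 9:                 insert G into L_W, first removing a
                    lowest-scoring member if |L_W| = k
10: return L_V
```

**Theorem 1** (Chen and Tian 2014) *For every $W\subseteq V$, the final list $L_W$ represents the $k$-best ECs over $W$. In particular, the output represents the $k$-best ECs over $V$.*

*Proof.* By lines 8–9, each list holds at most $k$ pairwise nonequivalent DAGs. We use induction on $|W|$, the case $W=\emptyset$ being trivial. Let $t$ be the final value of $\tau(L_W)$, and let $G$ be a DAG over $W$ with $score(G)>t$. Choose a sink $s$ of $G$ and write $G=H\oplus P$. Take $U$, $B$ and $S$ from lines 4–6 for this $s$, and put

$$T=\{F\oplus Q : F\in L_U,\ Q\subseteq U\}.$$

Then $S$ is a $k$-best subset of $T$, because any $F\oplus Q$ with $Q\notin B$ scores no more than each of the $k$ candidates $F\oplus Q'$ with $Q'\in B$.

The threshold of $L_W$ never decreases as the list is built. So a DAG scoring above $t$ is never removed, and is refused only if an equivalent DAG is already present. That DAG has the same score by Proposition 1(b), so it stays. Therefore

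> $(*)$ each member of $S$ scoring above $t$ is equivalent to a member of the final $L_W$ scoring above $t$.

Fewer than $k$ members of $L_W$ score above $t$. The members of $S$ are pairwise nonequivalent by Proposition 1(a), so by $(*)$ fewer than $k$ of them do. That is, $t\ge\tau(S)=\tau(T)$. Since $T$ contains $F\oplus P$ for every $F\in L_U$,

$$score(H)+score_s(P)\;>\;t\;\ge\;\tau(T)\;\ge\;\tau(L_U)+score_s(P).\tag{1}$$

Hence $score(H)>\tau(L_U)$, and by induction $H\sim F$ for some $F\in L_U$. By Proposition 1, the member $F\oplus P$ of $T$ is equivalent to $G$ and has the same score. This score exceeds $t\ge\tau(T)$, so $F\oplus P\in S$. By $(*)$, $G$ is equivalent to a member of $L_W$. □

## Comparison with the Original Proof

Both proofs remove a sink, as the algorithm does. The present one is simpler in three respects.

**No graphical characterization.** The original proof depends on the theorem that two DAGs are equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl 1990). We use only the product form of a Bayesian network.

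A reader who takes the graphical test as the definition of equivalence can also check Proposition 1(a) at once. The skeleton and v-structures of $H\oplus P$ are those of $H$, together with the edges joining $P$ to $s$ and one v-structure for each nonadjacent pair in $P$. The rest of the proof is unchanged.

**No intermediate optimality theorem.** The longest argument in (Chen and Tian 2014) proves their Theorem 2, that $S$ represents the $k$-best classes with $s$ as a sink. In its place we use the Bellman inequality

$$\tau(L_W)\ge\tau(L_{W\setminus\{s\}})+score_s(P)$$

contained in (1). It comes from counting and does not use the induction hypothesis.

Their Theorem 2 is then a by-product. If $H\oplus P$ scores above $\tau(S)=\tau(T)$, the last inequality of (1) and Theorem 1 give $F\in L_U$ with $F\sim H$. The equivalent DAG $F\oplus P$ then lies in $S$.

**No separate cases.** The original argument treats explicitly the DAGs $H\oplus P$ in which $H$ is equivalent to a stored representative. It leaves implicit those in which the whole class of $H$ was discarded, as well as ties at rank $k$ and lists shorter than $k$. Inequality (1) covers all of these together.

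## Conclusions and Future Work

We have proved the correctness of *kBestEC* under its original hypotheses, using one elementary proposition and one chain of inequalities. The only structural property of Markov equivalence that enters is Proposition 1(a). The same proof therefore applies to any equivalence relation on DAGs that has this property and preserves the score. It would be interesting to know whether a threshold argument also shortens the analysis of the A* methods, which do not keep a list for every set of nodes.
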